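# Minimal Sample Sizes for Estimating and Validating a Treatment Regime with a Binary Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal treatment regime is usually estimated in a sequential multiple assignment randomized trial (SMART) and then validated in a second trial. We determine how many patients this task requires in total. The outcome is binary, the success rate under standard of care is known, and type I error must be controlled in finite samples under every generative model.

We first show that no adaptive design and test is more powerful than the binomial test applied to patients who all follow the unknown optimal regime. Let $n_{\rm or}$ be the sample size of this oracle trial. We then require power over a smooth parametric model that satisfies a margin condition. We assume that its parameter can be learned from optimally treated patients and that its optimal value does not determine its optimal regime. As the effect size tends to zero, the minimal number of patients beyond $n_{\rm or}$ has exact order

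- $n_{\rm or}^{3/4}$ for a SMART followed by a validation trial;
- $n_{\rm or}^{1/(2-2^{1-K})}$ for a trial run in $K$ waves;
- $n_{\rm or}^{1/2}$ for a fully adaptive trial.

The procedures attaining these orders validate the regime they deliver, even when the parametric model is wrong.

## 1 Introduction

A treatment regime recommends, at each of several decision points, a treatment based on what is then known about the patient. A regime is optimal if no other gives a larger mean outcome (Murphy, 2003; Robins, 2004). The standard source of data for estimating one is a SMART (Lavori and Dawson, 2004; Murphy, 2005). In the estimate-and-validate paradigm, a second trial then compares the estimated regime with standard of care.

Rose et al. (2019) proposed removing the second trial by sizing the SMART both to detect that the optimal regime beats standard of care and to estimate that regime accurately. See also Laber et al. (2016) and Rose, Moodie and Shortreed (2022). They gave one asymptotic procedure under a parametric model and a more conservative one under weak assumptions, and left intermediate procedures open. They also used, as a heuristic benchmark, a trial in which every patient follows the optimal regime. Their calculations concern one design and give sufficient sample sizes. They do not say how many patients are necessary, or how much of the total is the price of not knowing the regime in advance.

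We answer these questions for a binary outcome and any fixed number of stages. Our formulation lies between their two extremes. Type I error is controlled under every generative model, and power is required over a parametric working model. Under conditions (A1)–(A4) on that model, the answer is as follows.

| Type of study | Order of minimal sample size minus $n_{\rm or}$ |
|---|---|
| One SMART with any fixed randomization | $n_{\rm or}$ |
| Estimate and validate | $n_{\rm or}^{3/4}$ |
| Two waves | $n_{\rm or}^{2/3}$ |
| $K$ waves | $n_{\rm or}^{1/(2-2^{1-K})}$ |
| Fully adaptive | $n_{\rm or}^{1/2}$ |

Thus a single adaptive trial can both find the regime and validate it with only $O(n_{\rm or}^{1/2})$ more patients than validation alone would take. No design can reduce this order.

The contributions are:

1. an exact finite-sample power envelope over all adaptive designs and tests;
2. an inequality that converts suboptimal treatment assignments into additional required patients;
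3. a way to use the same patients to estimate a regime and to validate it, with finite-sample error control under any generative model.

Asymptotic inference for optimal values is well developed, both for fixed designs (Luedtke and van der Laan, 2016; Ponomarev and Semenova, 2024) and for adaptive ones (Chambaz, Zheng and van der Laan, 2017; Shen, Cai and Song, 2024; Whitehouse, Brunskill and Syrgkanis, 2026). Li and Simchi-Levi (2026) obtain second-order rates for estimation error relative to an oracle design. Our subject is the deficiency, in the sense of Hodges and Lehmann (1970), of the best design and finite-sample test for the optimal value. To our knowledge it has not been determined before.

Several ingredients have precedents.

- The envelope uses comparison of experiments (Blackwell, 1953; Bradt and Karlin, 1956).
- The order $\sqrt n$ for the number of suboptimal assignments with a continuous covariate appears in Goldenshluger and Zeevi (2009). Learning with little exploration is studied by Bastani, Bayati and Khosravi (2021).
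- The exponents $1/(2-2^{1-K})$ and the associated wave sizes arise for cumulative regret in batched bandits (Perchet et al., 2016; Gao et al., 2019). We show that they also govern the power of every valid test.
- Our estimator uses case-control sampling (Prentice and Pyke, 1979) and learns only from patients outside a protected region. Cheng, Spector and Janson (2025) also learn outside a region, and test within it. In our procedure, apart from a small first wave, the patients used for learning also enter the test.

Section 2 gives the notation. Section 3 states the procedure and results, Section 4 verifies the assumptions in a two-stage model, and Section 5 discusses limitations. Proofs are in the Supplemental Materials at the end.

## 2 Setup and notation

A patient's record is $O=(X_1,A_1,\ldots,X_T,A_T,Y)$. The covariates $X_t$ lie in fixed standard Borel spaces, $A_t\in\{-1,1\}$, and $Y\in\{0,1\}$ indicates success. The history at stage $t$ is $H_t=(X_1,A_1,\ldots,X_t)$. A *generative model* $P$ specifies the law of $X_1$, of each $X_{t+1}$ given $(H_t,A_t)$, and of $Y$ given $(H_T,A_T)$.

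A regime $\pi$ maps histories to treatments. A *randomization rule* $e$ gives probabilities $e_t(a\mid h_t)$. The value $V(\pi)$ or $V(e)$ is the resulting success probability. Under consistency and sequential ignorability, it is the mean potential outcome. Put $V_{T+1}=Y$ and
$$Q_t(h,a)=E(V_{t+1}\mid H_t=h,A_t=a),\qquad V_t(h)=\max_aQ_t(h,a),$$
$$\Delta_t(h)=Q_t(h,1)-Q_t(h,-1).$$
The optimal regime gives treatment $1$ when $\Delta_t\ge0$ and $-1$ otherwise. Its value is $v(P)=EV_1(H_1)$.

A *design* treats $n$ patients in turn. Patient $i$ is treated by a rule chosen using $\mathcal F_{i-1}$, the σ-field of the earlier records and any external randomization. A *$K$-wave design* divides the patients into $K$ consecutive groups, and chooses the size and rules of each group using only earlier groups. A conventional SMART has one wave.

An *estimate-and-validate* study first runs any design on a fixed number $m$ of patients and selects a regime. It assigns that regime to the remaining $n-m$ patients and applies the binomial test to their outcomes.

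Fix the standard-of-care success rate $B_0\in(0,1)$ and $\alpha,\gamma\in(0,1/2)$. Tests may be randomized. A test is *valid* if it rejects with probability at most $\alpha$ under every generative model with $v(P)\le B_0$. It *validates* an estimated regime $\hat\pi$ if, under every generative model,
$$\Pr\{\text{reject and }V(\hat\pi)\le B_0\}\le\alpha. \tag{1}$$
This is the guarantee a follow-up trial provides, and it implies validity.

Given a working model $\{P_\theta:\theta\in\Theta\}$, we use these versions of the two criteria of Rose et al. (2019).

- **(POW)** The test is valid, and has power at least $1-\gamma$ at every $P_\theta$ with $v(P_\theta)\ge B_0+\eta$.
- **(OPT)** Under every $P_\theta$, $V(\hat\pi)\ge v(P_\theta)-\epsilon$ with probability at least $1-\zeta$.

Write $\sigma^2=B_0(1-B_0)$ and $z=z_{1-\alpha}$. Positive constants $c,C$ may change from line to line. They may depend on $\alpha,\gamma,B_0,T$ and the working model, but not on $n$, $\eta$ or $\theta$.

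## 3 Sample size procedures

### 3.1 The oracle sample size

Let $\beta_n(u)$ be the power, at success probability $u$, of the one-sided binomial test of $B_0$ with $n$ observations, randomized to have size $\alpha$. Define
$$n_{\rm or}=\min\{n:\beta_n(B_0+\eta)\ge1-\gamma\}.$$
The Berry–Esseen theorem gives the familiar approximations
$$\sup_u\Big|\beta_n(u)-\Phi\Big(\frac{\sqrt n(u-B_0)}{\sigma}-z\Big)\Big|\le\frac C{\sqrt n},\qquad n_{\rm or}=\frac{\sigma^2(z+z_{1-\gamma})^2}{\eta^2}+O(\eta^{-1}). \tag{2}$$

Our first result needs no working model.

**Theorem 3.1.** *Let $P$ be any generative model with $B_0<v(P)<1$. For every design with $n$ patients, every valid test has power at most $\beta_n\{v(P)\}$ at $P$. Assigning the optimal regime of $P$ to all patients and using the binomial test attains this bound.*

So covariate adjustment, intermediate outcomes and adaptive randomization cannot improve on the oracle trial.

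The next result measures the price of departing from that trial. Put $\lambda=\operatorname{logit}(B_0+\eta)-\operatorname{logit}B_0$, which has order $\eta$. Say that a patient is *misassigned* if their treatment departs from the optimal regime and the first departure occurs at a history with $|\Delta_t|\ge\lambda/4$.

**Lemma 3.2.** *Fix $c_0,\xi>0$. There is $c>0$, depending also on $c_0$ and $\xi$, such that the following holds for all small $\eta$. Let $v(P)=B_0+\eta$ and $c_0\le Q_T\le1-c_0$. Suppose a design with $n\le2n_{\rm or}$ patients has a valid test with power at least $1-\gamma$ at $P$. Let $a_i$ be the conditional probability, given $\mathcal F_{i-1}$, that patient $i$ is misassigned. Then for every $x>0$,*
$$n-n_{\rm or}+2\ \ge\ c\,x\sum_{i\le n/2}\{P(a_i\ge x)-\xi\}_+ .$$

### 3.2 A multi-wave procedure

Write $\pi_\theta$ and $\Delta_t(h;\theta)$ for the optimal regime and contrasts of $P_\theta$. Let $\dot\ell_\theta(O)$ be the score of a record, which does not depend on the design. We assume the following about the working model.

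- **(A1)** $\Theta$ is a compact convex subset of a Euclidean space. The conditional laws defining $P_\theta$ have densities with respect to fixed probability kernels, a fair coin in the case of $Y$. The log densities and their first two derivatives in $\theta$ are uniformly bounded.
- **(A2)** Under one-to-one randomization, $P_\theta\{|\Delta_t(H_t;\theta)|\le x\}\le Cx$ for all $x>0$, $t$ and $\theta$.
- **(A3)** Distinct parameters give distinct laws of $O$ under one-to-one randomization. For each $\theta$, the matrix $I(\theta)=E[\operatorname{Cov}\{\dot\ell_\theta(O)\mid Y\}]$, computed under $P_\theta$ with treatment by $\pi_\theta$, is nonsingular.

Condition (A2) is the usual margin condition for continuous tailoring variables. It is (AN8) of Rose et al. (2019) with exponent one, imposed uniformly. Condition (A3) says that a case-control sample of optimally treated patients is locally informative about $\theta$.

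By (A1) and backward induction, there is a constant $L$ with
$$|\Delta_t(h;\theta)-\Delta_t(h;\theta')|\le L|\theta-\theta'|\quad\text{for all }t,h,\theta,\theta'.$$

Choose wave endpoints $n_1<\cdots<n_K=n$ with $K\ge2$ and $\sqrt n\le n_1\le n_2/2$. Put $N=n-n_1$. The procedure uses small constants $w,\rho$ determined by the working model, and large constants $b,N_0$ determined by $(\alpha,B_0)$. These and the minimum distance estimators below are specified in Sections S.3 and S.4.

1. Randomize wave 1 one-to-one and compute an estimate $\hat\theta_1$. Call a history *uncertain* if $|\Delta_t(h;\hat\theta_1)|\le w$. Put $\mathcal B=\{\theta\in\Theta:|\theta-\hat\theta_1|\le w/L\}$. All regimes $\pi_\theta$ with $\theta\in\mathcal B$ agree at histories that are not uncertain. Call a patient after wave 1 *clear* if none of their histories is uncertain.

2. In wave $j+1$, follow $\pi_{\hat\theta_j}$, except that at an uncertain history the opposite treatment is given with probability
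$$\frac1{2+n_j\Delta_t(h;\hat\theta_j)^2}.$$

3. After wave $j\ge2$, compute $\hat\theta_j\in\mathcal B$ from the first $\lceil\rho n_j\rceil$ clear successes and the first $\lceil\rho n_j\rceil$ clear failures. If there are too few of either, stop, deliver $\pi_{\hat\theta_1}$, and do not reject.

4. Deliver $\hat\pi=\pi_{\hat\theta_K}$. For each patient after wave 1, form the weight
$$W_i=\prod_{t=1}^T\frac{1\{A_{t,i}=\hat\pi_t(H_{t,i})\}}{e_t(A_{t,i}\mid H_{t,i})},$$
where $e$ is the rule used for that patient. Compute
$$Z=\frac1{\sqrt N}\sum_{i>n_1}W_i(Y_i-B_0)-\frac bN\sum_{i>n_1}W_i(W_i-1)-\frac b{\sqrt N}. \tag{3}$$
Reject if $Z>\sigma z$, $N\ge N_0$, and
$$\max_{j<K}\big(2+L^2n_j|\hat\theta_j-\hat\theta_K|^2\big)^T\le N^{1/4}. \tag{4}$$

Step 3 is what permits reuse of the data. Estimation depends on the records of clear successes and failures. The test depends on those patients only through how many there are of each kind. These two pieces of information are independent under every generative model.

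**Theorem 3.3.** *Assume that the working model satisfies (A1)–(A3), and put*
$$D=n_1+\sum_{j=2}^K\frac{n_j}{\sqrt{n_{j-1}}}.$$
*The following hold, with constants that do not depend on the number or sizes of the waves.*

*(i) The procedure satisfies (1) under every generative model, inside or outside the working model.*

*(ii) If $v(P_\theta)\ge B_0+\eta$, its power at $P_\theta$ is at least $\Phi(\sqrt n\,\eta/\sigma-z)-CD/n$.*

*(iii) For all $\theta$ and $x>0$, $P_\theta\{v(P_\theta)-V(\hat\pi)>x/n\}\le Ce^{-cx}+C/n$.*

### 3.3 Minimal sample sizes

The lower bounds need the optimal regime to be unknown even when its value is known. The next condition says that moving the parameter by $\delta$, with the value held fixed, can move a decision boundary by order $\delta$.

- **(A4)** There are $c_*,\delta_0>0$ with the following property. For each small $\eta$ there is $\theta$ with $v(P_\theta)=B_0+\eta$. For each $0<\delta\le\delta_0$ there are then a parameter $\theta'$ with $v(P_{\theta'})=B_0+\eta$ and $|\theta'-\theta|\le\delta$, a stage $t$, and a set $S$ of stage-$t$ histories such that:
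  - $S$ has probability at least $c_*\delta$ under $P_\theta$ and one-to-one randomization;
  - on $S$, $|\Delta_u|\ge c_*\delta$ for every $u\le t$ under both parameters;
  - on $S$, the treatments before stage $t$ are optimal under both parameters, and the two optimal treatments at stage $t$ differ.

Let $n^*_K$, $n^*_\infty$ and $n^*_{\rm ev}$ be the smallest total sample sizes at which (POW) can be met by, respectively, a $K$-wave design, any design, and an estimate-and-validate study.

**Theorem 3.4.** *Assume (A1)–(A4). For each fixed $K\ge1$, as $\eta\to0$,*
$$n^*_\infty-n_{\rm or}\asymp n_{\rm or}^{1/2},\qquad n^*_K-n_{\rm or}\asymp n_{\rm or}^{1/(2-2^{1-K})},\qquad n^*_{\rm ev}-n_{\rm or}\asymp n_{\rm or}^{3/4}.$$
*The constants in the middle relation may depend on $K$. All upper bounds are attained by procedures satisfying (1), and the first is attained with $O(\log\log n_{\rm or})$ waves.*

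**Remark 3.5.** By Theorem 3.3(iii), for fixed $\zeta$ and small $\eta$, the multi-wave procedure sized for (POW) also satisfies (OPT) for every $\epsilon\ge C\eta^2\log(2/\zeta)$. At these tolerances (OPT) needs no additional patients.

**Remark 3.6.** The margin condition cannot simply be dropped. Assume (A1), and suppose that for all small $\eta$ and $\delta$ there is a pair as in (A4), now with $\theta$ allowed to depend on $\delta$ and with $S$ of probability at least $c_*$. This describes a subgroup of fixed size in which the treatments are nearly tied. Then $n^*_\infty\ge(1+c)n_{\rm or}$ for small $\eta$, as shown in Section S.6. Non-regularity of this kind costs a constant factor under every design.

## 4 A two-stage example

We verify (A1)–(A4) in a model with a linear second-stage $Q$-function. Let $X_1$ be uniform on the unit disc. Given $(X_1,A_1)$, let $X_2$ have density $(1+\theta_4A_1x)/2$ on $[-1,1]$. Let the success probability be
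$$q=\theta_0+A_1\theta_1^\top X_1+A_2(\theta_2+\theta_3X_2).$$
Take $B_0=1/2$, and let $\Theta$ be given by
$$\theta_0\in[0.3,0.6],\qquad\theta_1\in[0.05,0.1]\times[-0.02,0.02],$$
$$|\theta_2|\le0.02,\qquad\theta_3\in[0.05,0.1],\qquad|\theta_4|\le\tfrac12 .$$

Condition (A1) holds because $0.07\le q\le0.83$ and the density of $X_2$ lies in $[1/4,3/4]$. The contrast $\Delta_2$ is $2(\theta_2+\theta_3X_2)$, and $\Delta_1$ is $2\theta_1^\top X_1$ plus a constant. Both have uniformly bounded densities, which gives (A2).

Identifiability under one-to-one randomization is immediate. For the rest of (A3), the score in direction $\dot\theta$ is
$$\frac{\dot\theta_4A_1X_2}{1+\theta_4A_1X_2}+\frac{\dot q\,(Y-q)}{q(1-q)},$$
where $\dot q$ is the directional derivative of $q$. Suppose this is a function of $Y$ alone under $\pi_\theta$. Subtracting its values at $Y=1$ and $Y=0$ shows that $\dot q$ is a constant multiple of $q(1-q)$. On an open set where the treatments are constant, $\dot q$ is affine in $X_1$ and $q(1-q)$ is not. Hence $\dot q=0$. Both second-stage treatments occur under $\pi_\theta$, so $\dot\theta_0,\ldots,\dot\theta_3$ vanish. The first term must then be constant, which forces $\dot\theta_4=0$.

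For (A4), take $\theta_1=(0.075,0)$, $\theta_3=0.075$ and $\theta_2=\theta_4=0$. The optimal value is
$$\theta_0+0.075\Big(\frac4{3\pi}+\frac12\Big),$$
which equals $B_0+\eta$ at $\theta_0\approx0.431+\eta$. Obtain $\theta'$ by rotating $\theta_1$ through an angle $\delta\le0.2$. This leaves the value unchanged. Take $t=1$, and let $S$ consist of the points with $|x|\ge1/2$ in the middle third of a wedge between the two decision boundaries.

At this parameter, $q(1-q)\ge0.24$ under the optimal regime when $\eta$ is small. In a one-to-one SMART, the augmented inverse probability weighted estimator of its value therefore has asymptotic variance at least $4(0.24)=3.84\sigma^2$. The usual Wald calculation then calls for nearly $4n_{\rm or}$ patients, whereas two waves need $\{1+o(1)\}n_{\rm or}$.

## 5 Discussion

Under our conditions, the first-order sample size for estimating and validating an optimal regime is that of a one-sample binomial test. It depends only on $B_0$, $\eta$, $\alpha$ and $\gamma$, so no variance has to be elicited or estimated from a pilot. The cost of not knowing the regime is of lower order, and its order is set by how often the randomization may be updated.

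The results have several limits. Power depends on the working model, including its extrapolation to uncertain histories, although error control does not. The outcomes of each wave must be available before the next begins. The number of stages and the parameter dimension are fixed. We determine the order of the excess sample size and not its constant. The constants in (3) and (4) were chosen to simplify the proofs, and we report no simulations.

For a general outcome in $[0,1]$, replacing $Y$ by a Bernoulli($Y$) draw preserves all values and hence (1). It may increase the variance, and we do not claim optimality in that case. Tests whose level is guaranteed only within a parametric model are also outside the scope of our lower bounds.

## Supplemental Materials

We use Hoeffding's inequality, the de Moivre–Laplace local limit theorem, and the Berry–Esseen bound for independent summands. The last bounds the error of the normal approximation by the sum of the centered absolute third moments divided by the cube of the standard deviation of the sum. We also use the inequalities (Tsybakov, 2009, Section 2.4)
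$$\mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad 1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}}.$$

### S.1 Proof of Theorem 3.1

Write $v=v(P)$ and $\lambda=\operatorname{logit}v-\operatorname{logit}B_0$. For $s\ge0$ define
$$\kappa_s(q)=1-q+qe^{-s},\qquad\psi_s(q)=qe^{-s}/\kappa_s(q).$$
The map $\psi_s$ lowers the log odds by $s$.

*A null model.* Along a trajectory, put $s_0=\lambda$ and
$$s_t=\big(s_{t-1}-[\operatorname{logit}V_t(H_t)-\operatorname{logit}Q_t(H_t,A_t)]\big)_+ .$$
The bracket is read as zero when $Q_t=V_t$, and may otherwise be infinite. Then
$$\psi_{s_t}(Q_t)=\min\{Q_t,\psi_{s_{t-1}}(V_t)\}. \tag{5}$$

Put $Q_0=v$ and $X_{T+1}=Y$. Define $P^0$ by multiplying the conditional law of $X_{t+1}$ by
$$\kappa_{s_t}(V_{t+1})/\kappa_{s_t}(Q_t),\qquad t=0,\ldots,T.$$
This factor has conditional mean one under $P$ because $\kappa_s$ is affine.

We claim that the value functions of $P^0$ are $\psi_{s_{t-1}}(V_t)$. This holds at $T+1$ because $\psi_s(Y)=Y$. If it holds at $t+1$, the stage-$t$ $Q$-function of $P^0$ is
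$$\frac{E\{\psi_{s_t}(V_{t+1})\kappa_{s_t}(V_{t+1})\mid H_t,A_t\}}{\kappa_{s_t}(Q_t)}=\psi_{s_t}(Q_t).$$
By (5), its maximum over treatments is $\psi_{s_{t-1}}(V_t)$. This proves the claim. The same computation at $t=0$ gives $v(P^0)=\psi_\lambda(v)=B_0$.

*Comparison of likelihood ratios.* Let $\mathcal R_i$ be the likelihood ratio $dP^0/dP$ for the first $i$ patients, in which the randomization probabilities cancel. Let
$$R_m=e^{-\lambda S_m}/\kappa_\lambda(v)^m,\qquad S_m\sim\mathrm{Bin}(m,v),$$
be the corresponding binomial likelihood ratio. For convex $f$ on $(0,\infty)$ define
$$F(r,s,q)=q\,f\{re^{-s}/\kappa_s(q)\}+(1-q)\,f\{r/\kappa_s(q)\}.$$
This is the expectation of $f$ under a two-point law with mean $r$. Follow patient $i$, with $r$ the running likelihood ratio, starting from $F(\mathcal R_{i-1},\lambda,v)$.

When $X_{t+1}$ is observed, $F(r,s_t,Q_t)$ becomes $F(r',s_t,V_{t+1})$, where $r'=r\kappa_{s_t}(V_{t+1})/\kappa_{s_t}(Q_t)$. The two support points do not change, and $V_{t+1}$ has conditional mean $Q_t$. This step therefore preserves the expectation under $P$.

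When $A_t$ is assigned, $F(r,s_{t-1},V_t)$ becomes $F(r,s_t,Q_t)$. There are three cases.

- If $Q_t=V_t$, nothing changes.
- If $s_t=0$, the new quantity is $f(r)$, which is no larger by Jensen's inequality.
- Otherwise $q'=\psi_{s_t}(Q_t)=\psi_{s_{t-1}}(V_t)$ satisfies $0<q'<Q_t<V_t<1$. The new support points $rq'/Q_t$ and $r(1-q')/(1-Q_t)$ lie between the old ones, $rq'/V_t$ and $r(1-q')/(1-V_t)$. The mean is unchanged, so convexity shows that $F$ does not increase.

After $Y$ is observed, the quantity equals $f(\mathcal R_i)$. Hence
$$E\{f(\mathcal R_i)\mid\mathcal F_{i-1}\}\le F(\mathcal R_{i-1},\lambda,v).$$
The function $r\mapsto F(r,\lambda,v)=Ef(rR_1)$ is again convex. Iterating gives
$$Ef(\mathcal R_i)\le Ef(R_i). \tag{6}$$

For any valid test $\phi$ and any $k>0$,
$$E_P\phi\le k\alpha+E_P\{\phi(1-k\mathcal R_n)\}\le k\alpha+E_P(1-k\mathcal R_n)_+ . \tag{7}$$
By (6), this is at most $k\alpha+E(1-kR_n)_+$. Choose $k$ so that $kR_n=1$ at the critical count of the binomial test. The bound then equals $\beta_n(v)$.

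Finally, the binomial test on patients who follow a fixed regime is valid, because every regime has value at most $B_0$ under the null. This proves attainment. ∎

### S.2 Proof of Lemma 3.2

Theorem 3.1 gives $n\ge n_{\rm or}$, so $n\lambda^2\asymp1$. Put $m_0=n_{\rm or}-1$. Let $\phi_0$ be the binomial test with $m_0$ observations, and choose $k$ so that $kR_{m_0}=1$ at its critical count. For $m\le n$,
$$\log R_m=-\lambda(S_m-mv)+O(1).$$
The critical count is $m_0v+O(\sqrt n)$, so $|\log k|\le C$.

We smooth over one step of the binomial lattice. Let $U$ be independent and uniform on $[0,1]$. Put $k'=ke^{\lambda U}$ and
$$f_m(r)=E(1-k'rR_m)_+ .$$
Then $f_{m+1}(r)=Ef_m(rR_1)$, and almost everywhere
$$f_m''(r)=r^{-2}g_m(-\log r),$$
where $g_m$ is the density of $\log(k'R_m)$. This density is a step function whose heights are $\Pr(S_m=j)/\lambda$. For $n/4\le m\le n$ and fixed $M$, the local limit theorem gives
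$$g_m\le C\ \text{ everywhere},\qquad g_m\ge c_M>0\ \text{ on }[-M-1,M+1]. \tag{8}$$

Since $E\phi_0R_{m_0}=\alpha$,
$$\alpha Ek'+f_{m_0}(1)-\beta_{m_0}(v)=E\{(1-k'R_{m_0})_+-\phi_0(1-k'R_{m_0})\}.$$
The integrand vanishes except at the critical count, where it is at most $e^\lambda-1$. The expression is thus at most $C/n$. Also, (8) and $\operatorname{Var}R_1\le C\lambda^2$ give $f_{m+1}(1)-f_m(1)\le C/n$ for $m_0\le m<n$. Because $\beta_{m_0}(v)<1-\gamma$,
$$\alpha Ek'+f_n(1)\le1-\gamma+C(n-n_{\rm or}+2)/n. \tag{9}$$

Now apply the argument of Section S.1 to patient $i$ with $f=f_{n-i}$. Suppose that $i\le n/2$, that $|\log\mathcal R_{i-1}|\le M$, and that the patient is misassigned. At the first departure, $s_{t-1}=\lambda$. The gap in log odds is at least $4|\Delta_t|\ge\lambda$, so $s_t=0$. The two-point law is therefore replaced by its mean.

That law has support points $\mathcal R_{i-1}e^{-\lambda}/\kappa_\lambda(v)$ and $\mathcal R_{i-1}/\kappa_\lambda(v)$, with weights $V_t$ and $1-V_t$ in $[c_0,1-c_0]$. Its variance is at least $c_M\lambda^2$. By (8), $F$ falls by at least $c_M/n$ at this step. Summing over patients,
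$$Ef_0(\mathcal R_n)\le f_n(1)-\frac{c_M}n\sum_{i\le n/2}E\big[a_i1\{|\log\mathcal R_{i-1}|\le M\}\big]. \tag{10}$$

Averaging (7) over $k'$ gives $1-\gamma\le\alpha Ek'+Ef_0(\mathcal R_n)$. With (9) and (10), this bounds the sum in (10) by $C_M(n-n_{\rm or}+2)$.

Finally, $E\mathcal R_i=1$, and (6) gives $E\mathcal R_i^{-1}\le(1+\eta^2/\sigma^2)^n\le C$. Thus $P(|\log\mathcal R_i|>M)\le Ce^{-M}$, which is at most $\xi$ for a suitable $M$. Each summand in (10) is then at least $x\{P(a_i\ge x)-\xi\}_+$. ∎

### S.3 A test for independent weighted outcomes

**Lemma S.1.** *There are $b,N_0,C$, depending only on $(\alpha,B_0)$, with the following property. Let $N\ge N_0$, and let $(W_i,Y_i)$, $i\le N$, be independent with*
$$Y_i\in\{0,1\},\quad W_i\in\{0\}\cup[1,N^{1/4}],\quad EW_i=1,\quad EW_iY_i=u.$$
*Put $d_i=EW_i(W_i-1)$, $d=N^{-1}\sum_id_i$ and $\varepsilon=d+N^{-1/2}$, and define $Z$ as in (3). If $u\le B_0$, then $\Pr(Z>\sigma z)\le\alpha$. For every $u$,*
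$$\Pr(Z>\sigma z)\ge\Phi\{\sqrt N(u-B_0)/\sigma-z\}-C\varepsilon .$$

*Proof.* Put $\mu=\sqrt N(u-B_0)$, so that $EZ=\mu-b\varepsilon$. Write
$$Z=N^{-1/2}\sum_i(G_i-J_i)-bN^{-1/2},$$
where $G_i=W_i(Y_i-B_0)$ and $J_i=bN^{-1/2}W_i(W_i-1)$. Direct calculation gives
$$\operatorname{Var}G_i=u(1-u)+E\{W_i(W_i-1)(Y_i-B_0)^2\},$$
$$EJ_i^2\le b^2N^{-1/2}d_i,\qquad|\operatorname{Cov}(G_i,J_i)|\le2bN^{-1/4}d_i .$$
Take $N_0$ large, depending on $b$. Then $s^2=\operatorname{Var}Z$ satisfies $|s^2-u(1-u)|\le2d$. Also $|G_i-J_i|\le2W_i$ and $EW_i^3\le1+2N^{1/4}d_i$. The Berry–Esseen error for $Z$ is therefore at most $128\varepsilon/s^3$.

Put $x=\mu-b\varepsilon-\sigma z$. We claim that
$$|\Pr(Z>\sigma z)-\Phi(x/\sigma)|\le C_1\varepsilon, \tag{11}$$
where $C_1$ does not depend on $b$. There are three cases.

- If $d>\sigma^2/8$, the claim is trivial.
- If $d\le\sigma^2/8$ and $|u-B_0|>\sigma^2/4$, then $|x|\ge\sigma^2\sqrt N/8$ for $N\ge N_0$. Chebyshev's inequality puts both terms within $C/N$ of $1\{x>0\}$.
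- Otherwise $s^2\in[\sigma^2/2,3\sigma^2/2]$. Since $b\le\sqrt N$, we have $|s^2-\sigma^2|\le|\mu|N^{-1/2}+2d\le C(1+|x|)\varepsilon$. The claim follows from Berry–Esseen and
$$|\Phi(x/s)-\Phi(x/\sigma)|\le C|s^2-\sigma^2|\,|x|e^{-x^2/(3\sigma^2)}.$$

The power bound follows from (11).

Suppose now that $u\le B_0$, and put $\varepsilon_0=\alpha/(2C_1)$. By (11), the rejection probability is at most $\Phi(-z-b\varepsilon/\sigma)+C_1\varepsilon$. As a function of $\varepsilon\ge0$ this is convex, and it equals $\alpha$ at zero. For large $b$ it is at most $\alpha$ at $\varepsilon_0$, and hence on $[0,\varepsilon_0]$.

For $\varepsilon>\varepsilon_0$, Chebyshev's inequality bounds the rejection probability by $(1/4+2\varepsilon)/(b\varepsilon)^2$. This too is at most $\alpha$ for large $b$. ∎

### S.4 The estimators

The probability of any event under any rule is at most $2^T$ times its probability under one-to-one randomization. The regimes $\pi_\theta$ and $\pi_{\theta'}$ can disagree only where $|\Delta_t(h;\theta)|\le L|\theta-\theta'|$. Telescoping gives
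$$v(P)-V(e)=E^e\sum_{t=1}^T\{V_t(H_t)-Q_t(H_t,A_t)\}, \tag{12}$$
where $E^e$ denotes expectation under rule $e$. So under $P_\theta$, (A2) implies
$$v(P_\theta)-V(\pi_{\theta'})\le C|\theta-\theta'|^2. \tag{13}$$
The same facts show that the law of $O$ under $(P_\theta,\pi_\theta)$ is continuous in total variation. Thus $I(\theta)$ is continuous, and its eigenvalues are bounded away from zero on $\Theta$.

*First wave.* Under one-to-one randomization, the Fisher information is at least $2^{-T}I(\theta)$. Hence, for each $\bar\theta$, the map $\theta\mapsto E_\theta\dot\ell_{\bar\theta}$ has a Lipschitz inverse near $\bar\theta$. By compactness, finitely many such scores cover all sufficiently close pairs of parameters. By identifiability and compactness, finitely many indicator functions separate the remaining pairs.

Stacking these functions gives a bounded vector function $\chi$ with $|E_\theta\chi-E_{\theta'}\chi|\ge c|\theta-\theta'|$ on $\Theta$. Let $\hat\theta_1$ minimize the distance from $E_\theta\chi$ to the sample mean of $\chi$. Hoeffding's inequality gives
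$$P_\theta(\sqrt{n_1}\,|\hat\theta_1-\theta|>x)\le Ce^{-cx^2}. \tag{14}$$

*Later waves.* Condition on wave 1. With treatment by $\pi_{\hat\theta_1}$, define
$$g(\theta)=\sum_{y=0}^1E_\theta\{\dot\ell_{\hat\theta_1}(O)\mid\text{clear},Y=y\}.$$
Under $P_{\hat\theta_1}$, a patient fails to be clear with probability at most $Cw$. For all small $w$, (A1) therefore bounds the probabilities of both conditioning events below by a constant $4\rho$, uniformly in $\theta$. It also bounds the second derivatives of $g$. Moreover,
$$\nabla g(\hat\theta_1)=\sum_y\operatorname{Cov}_{\hat\theta_1}(\dot\ell_{\hat\theta_1}\mid\text{clear},Y=y)\succeq I(\hat\theta_1)-Cw\,\mathrm{Id}.$$
Fix $w$ small enough that $|g(\theta)-g(\theta')|\ge c|\theta-\theta'|$ on the convex set $\mathcal B$.

Let $\hat\theta_j$ minimize over $\mathcal B$ the distance from $g(\theta)$ to its sample version. Suppose that $\theta\in\mathcal B$ and that the sample consists of $\lceil\rho n_j\rceil$ independent draws from each of the two conditional laws. Then Hoeffding's inequality gives
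$$P_\theta(\sqrt{n_j}\,|\hat\theta_j-\theta|>x\mid\text{wave 1})\le Ce^{-cx^2}. \tag{15}$$

### S.5 Proof of Theorem 3.3

*Part (i).* Fix any generative model and condition on wave 1. Give each later patient one of three types: clear failure, clear success, or not clear. Every rule in use follows $\pi_{\hat\theta_1}$ until the first uncertain history. The type probabilities, and the law of the record given either clear type, are therefore the same under all these rules.

The trial can thus be generated from the following independent ingredients:

- an i.i.d. sequence of types;
- an infinite i.i.d. list of clear-failure records;
- an infinite i.i.d. list of clear-success records;
- a separate random seed for each patient.

A clear patient takes the next unused record from the appropriate list. Any other patient uses their seed to draw a record from the law under their rule, conditional on not being clear. If a clear type has probability zero, the trial stops without rejecting and there is nothing to prove.

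Define an *ideal trial* from the same ingredients. It computes $\hat\theta_j$ from the first $\lceil\rho n_j\rceil$ entries of each list, whether or not they have yet been used. The real trial coincides with the ideal one unless it stops in Step 3, in which case it does not reject. It suffices to prove (1) for the ideal trial.

Let $\mathcal S$ be generated by wave 1 and the two lists. Given $\mathcal S$, all randomization rules, the regime $\hat\pi$ and condition (4) are fixed. A clear patient with outcome $y$ has $(W_i,Y_i)=(1,y)$, whichever list entry they take. This is because $\hat\theta_K\in\mathcal B$, so that $\hat\pi$ agrees with the assigned treatments. Thus, given $\mathcal S$, the pair $(W_i,Y_i)$ depends only on patient $i$'s type and seed.

These pairs are therefore conditionally independent. Each has the law it would have for a new patient if the rule and $\hat\pi$ had been fixed in advance. Every rule gives positive probability to the treatments chosen by $\hat\pi$, so
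$$E(W_i\mid\mathcal S)=1,\qquad E(W_iY_i\mid\mathcal S)=V(\hat\pi).$$

In wave $j+1$, a nonzero factor of $W_i$ lies in $[1,2]$ where $\hat\pi$ and $\pi_{\hat\theta_j}$ agree. Where they disagree, it equals
$$2+n_j\Delta_t(h;\hat\theta_j)^2\le2+L^2n_j|\hat\theta_j-\hat\theta_K|^2 .$$
So (4) implies $W_i\le N^{1/4}$. Lemma S.1 now bounds the conditional rejection probability by $\alpha$ on the $\mathcal S$-measurable event $\{V(\hat\pi)\le B_0\}$. This proves (1).

*Parts (ii) and (iii).* Work under $P_\theta$. By (14), $\theta\in\mathcal B$ except with probability $Ce^{-c\sqrt n}$. By the end of wave $j\ge2$, the expected number of patients of each clear type is at least $4\rho(n_j-n_1)\ge2\rho n_j$. The real trial therefore stops with probability at most $Cne^{-c\sqrt n}$. Part (iii) follows from (13) and from (15) applied to the ideal trial.

For (ii), continue with the ideal trial and put
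$$U_j=L\sqrt{n_j}\,\big(|\hat\theta_j-\theta|+|\hat\theta_K-\theta|\big).$$
On $\{\theta\in\mathcal B\}$, these variables have uniformly sub-Gaussian tails by (14) and (15). In particular, (4) fails with probability $O(1/n)$.

Consider an uncertain history in wave $j+1$. Let $p_t$ be the probability of assigning the treatment chosen by $\hat\pi$, and put $x=\sqrt{n_j}\,\Delta_t(h;\hat\theta_j)$.

- If $\hat\pi$ agrees with $\pi_{\hat\theta_j}$, then $1/p_t-1=1/(1+x^2)$.
- If not, then $|x|\le U_j$ and $1/p_t-1=1+x^2$.

Also $1+n_j\Delta_t(h;\theta)^2\le2(1+x^2)(1+U_j^2)$. At all other histories $p_t=1$. In every case,
$$\frac1{p_t}\le2+U_j^2,\qquad\frac1{p_t}-1\le\frac{2(1+U_j^2)^3}{1+n_j\Delta_t(h;\theta)^2}.$$

Integrating (A2) shows that $\{1+n_j\Delta_t(H_t;\theta)^2\}^{-1}$ has expectation at most $C/\sqrt{n_j}$ under any regime. For a patient in wave $j+1$, it follows that
$$E\{W_i(W_i-1)\mid\mathcal S\}=E^{\hat\pi}\Big(\prod_tp_t^{-1}-1\Big)\le\frac{C(1+U_j^2)^{T+2}}{\sqrt{n_j}}.$$
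The quantity $d$ of Lemma S.1 therefore satisfies $E(d\,1\{\theta\in\mathcal B\})\le CD/n$. By (13) and (15), the regret $v(P_\theta)-V(\hat\pi)$ has expectation at most $C/n$ on the same event.

Apply the power bound of Lemma S.1 given $\mathcal S$ and take expectations. Since $D\ge\sqrt n$, the power is at least
$$\Phi(\sqrt N\eta/\sigma-z)-CD/n.$$
Replacing $N$ by $n$ changes the first term by at most $Cn_1/n\le CD/n$. ∎

### S.6 Proofs of Theorem 3.4 and Remark 3.6

*Upper bounds.* By (2), for $n_{\rm or}\le n\le2n_{\rm or}$,
$$c\,\frac{n-n_{\rm or}}n-\frac C{\sqrt n}\ \le\ \Phi\Big(\frac{\sqrt n\,\eta}\sigma-z\Big)-(1-\gamma)\ \le\ C\,\frac{n-n_{\rm or}}n+\frac C{\sqrt n}. \tag{16}$$
Theorem 3.3 thus gives (POW) and (1) whenever $n\le2n_{\rm or}$ and $n-n_{\rm or}\ge C'D$, for a large constant $C'$.

For fixed $K\ge2$, put $G=n^{1/(2-2^{1-K})}$ and $n_j=\lceil G^{2-2^{1-j}}\rceil$. Then $D\le2KG$, as required.

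For the fully adaptive bound, take $n_1=\lceil\sqrt n\rceil$. Let the other endpoints be $n$ and those numbers $\lceil n2^{-(3/2)^l}\rceil$, $l\ge0$, that are at least $2n_1$. There are $O(\log\log n)$ waves, and
$$D\le C\sqrt n\Big(1+\sum_{l\ge0}2^{-(3/2)^l/4}\Big)\le C\sqrt n .$$

For estimate-and-validate, use $m=\lceil n_{\rm or}^{3/4}\rceil$ patients randomized one-to-one, and validate $\pi_{\hat\theta_1}$ on $N$ further patients. By (2), (13) and (14), the power is at least
$$\Phi(\sqrt N\eta/\sigma-z)-C\sqrt N/m-C/\sqrt N.$$
By (16), $N=n_{\rm or}+O(n_{\rm or}^{3/4})$ suffices.

For $K=1$, randomize $2N$ patients one-to-one. Compute $\hat\pi=\pi_{\hat\theta_1}$ from the first half. Using the second half, reject if
$$N^{-1/2}\sum_iW_i(Y_i-B_0)>(2^T/\alpha)^{1/2}.$$
The statistic has conditional variance at most $2^T$, so Chebyshev's inequality gives (1). Together with (13) and (14), it also gives (POW) for $N=\lceil C\eta^{-2}\rceil$.

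*A two-point bound.* Take $\theta,\theta',t,S$ from (A4). For a rule $e$, let $a(\theta,e)$ be the probability under $P_\theta$ that treatment departs from $\pi_\theta$ and first does so where $|\Delta_u|\ge c_*\delta$.

Couple a patient treated by $e$ with one treated by $\pi_\theta$ until their treatments first differ. This gives
$$a(\theta,e)\ge E_\theta^{\pi_\theta}\Big[1_S(H_t)\Big\{1-\prod_{u\le t}e_u(\pi_{\theta,u}(H_u)\mid H_u)\Big\}\Big],$$
and likewise for $\theta'$. On $S$, the two products agree in their first $t-1$ factors, and their last factors sum to one. The two expressions in braces therefore sum to at least one.

On $S$, both laws of $H_t$ dominate a constant multiple of its law under $P_\theta$ and one-to-one randomization, by (A1). Hence, for every rule $e$,
$$\max\{a(\theta,e),a(\theta',e)\}\ge c_1\delta. \tag{17}$$

Condition (A1) and the chain rule also show that, under any design, the laws of the first $m$ patients satisfy
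$$\mathrm{KL}\le Cm\delta^2. \tag{18}$$

In the remainder, consider a study satisfying (POW). We may assume $n\le2n_{\rm or}$, since otherwise all the lower bounds hold.

*Lower bound for all designs.* Take $\delta=\lambda/(4c_*)\asymp n^{-1/2}$. By (18), the two laws on $\mathcal F_{i-1}$ have $1-\mathrm{TV}\ge c_2>0$. Let $a_i$ and $a_i'$ be the conditional misassignment probabilities for $\theta$ and $\theta'$. By (17),
$$P_\theta(a_i\ge c_1\delta)+P_{\theta'}(a_i'\ge c_1\delta)\ge c_2 .$$
Apply Lemma 3.2 at both parameters with $x=c_1\delta$ and $\xi=c_2/4$, and add the results. This gives
$$n-n_{\rm or}+2\ge cn\delta\ge c\sqrt n .$$
In the setting of Remark 3.6, (17) holds with a constant in place of $c_1\delta$. The same argument then gives $n-n_{\rm or}+2\ge cn$, which proves the remark.

*Lower bound for $K$ waves.* Let $\nu_1\le\cdots\le\nu_K=n$ be the possibly random wave endpoints. With $G=n^{1/(2-2^{1-K})}$, put $t_0=0$ and $t_j=\lfloor G^{2-2^{1-j}}/2\rfloor$ for $j\ge1$. Let $J$ be the first $j$ with $\nu_j>t_j$. It exists because $t_K=\lfloor n/2\rfloor$.

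Choose $j$ so that $E=\{J=j\}$ has $P_\theta$-probability at least $1/K$. This event belongs to $\mathcal F_{t_{j-1}}$. On $E$, the rules of patients $t_{j-1}+1,\ldots,t_j$ are also determined by $\mathcal F_{t_{j-1}}$.

Take $\delta=c_3/\sqrt{t_{j-1}+1}$. Choose $c_3\le\delta_0$ so small that (18) gives $\mathrm{TV}\le1/(2K)$ on $\mathcal F_{t_{j-1}}$. Since $t_{K-1}=o(n)$, we have $c_*\delta\ge\lambda/4$ for small $\eta$. For $t_{j-1}<i\le t_j$, (17) then yields
$$P_\theta(a_i\ge c_1\delta)+P_{\theta'}(a_i'\ge c_1\delta)\ge P_\theta(E)-\frac1{2K}\ge\frac1{2K}.$$
Lemma 3.2, applied at both parameters with $\xi=1/(8K)$, gives
$$n-n_{\rm or}+2\ge c\,(t_j-t_{j-1})\,\delta\ge cG .$$

*Lower bound for estimate-and-validate.* Let the two trials have sizes $m$ and $N$. Power at $\theta$ requires $N\ge n_{\rm or}$. Take $\delta=c_3/\sqrt{m+1}$, with $c_3\le\delta_0$ small enough that the two laws of the first trial have $\mathrm{TV}\le1/2$.

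By (12) and (17), under one of the two parameters the selected regime has regret at least $c/(m+1)$ with probability at least $1/4$. Therefore
$$1-\gamma\le\tfrac34\beta_N(B_0+\eta)+\tfrac14\beta_N\{B_0+\eta-c/(m+1)\}.$$
Since $\sqrt N\eta$ is bounded, (2) and (16) imply
$$N-n_{\rm or}\ge c\min\Big\{n_{\rm or},\frac{n_{\rm or}^{3/2}}{m+1}\Big\}-C\sqrt{n_{\rm or}} .$$
Adding $m$ and minimizing over $m$ gives $m+N-n_{\rm or}\ge c\,n_{\rm or}^{3/4}$. ∎
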